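# Cross-Fitting Under Locality: Normality via a Single Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fava (2026) proved that cross-fitting estimators remain asymptotically normal when the correlation between folds persists, provided that a locality condition holds. I give a short, elementary proof of this theorem under the original assumptions. The idea is to expand around the estimator recomputed with one observation redrawn. The linear term is then exactly the quantity that locality controls, and only one remainder is left. For complex exponentials, the expansion gives a differential inequality for the characteristic function, so Stein's equation is not needed. The same identity yields the Wasserstein rate and the extension to any number of folds.

## 1 Introduction

Cross-fitting gives each observation two roles: it helps to train one model and to evaluate another. The fold-level estimators are therefore dependent. Most of the available theory imposes conditions under which this dependence disappears in the limit (Chernozhukov et al., 2018; Bayle et al., 2020; Austern and Zhou, 2025). When it does not disappear, the limit can be non-normal (He and Yan, 2026). Fava (2026, Theorem 1) identified a locality condition under which a central limit theorem (CLT) survives, with the cross-fold correlation entering the variance. His proof, the only one I know of, uses Stein's method.

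My contribution is a simpler proof of that theorem. It needs only a first-order Taylor expansion, Hölder's inequality, and Lévy's continuity theorem.

To see the idea, write the scaled estimator as $S=n^{-1/2}\sum_j f_j$, where the score $f_j$ has mean zero given all observations except the $j$-th. As in Stein (1972), the goal is to relate $\mathbb E[Sg(S)]$ to $\mathbb E[g'(S)]$. Expanding $g$ around a nearby point $S^\circ$ that does not involve observation $j$ gives

$$
\sqrt n\,\mathbb E[f_j\,g(S)]=\mathbb E[(1+r_j)\,g'(S^\circ)]+\text{remainder},
$$

where $r_j$ is a function of the other observations. Locality controls only the average of the $r_j$. Before that average can be taken, $S^\circ$, which depends on $j$, must be turned back into $S$.

Fava (2026) takes $S^\circ$ to be the conditional mean of $S$ given the other observations. Returning to $S$ then creates a second error, weighted by the unbounded coefficient $1+r_j$. I take $S^\circ$ to be the value of $S$ after observation $j$ is redrawn. Redrawing does not change $r_j$, so $(r_j,S^\circ)$ and $(r_j,S)$ have the same distribution. The second error is exactly zero.

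The tools are classical. Proving normality through a differential equation for the characteristic function is the method of Tikhomirov (1980); see also Bolthausen (1982). Redrawing one coordinate is standard in normal approximation (Chatterjee, 2008; Decreusefond and Halconruy, 2019; Döbler, 2024), and CLTs for conditionally centered summands appear in the random field literature (Comets and Janžura, 1998). The closest general framework is that of Chen and Röllin (2010). My construction is a Stein coupling in their sense, and their Theorem 2.1 allows conditioning on a perturbed statistic at the price of additional error terms. The proof of the CLT below invokes none of these results.

Section 2 fixes notation. Section 3 states the theorems and the lemma behind them, and compares the two proofs. Section 4 closes the main text. Appendix A treats more than two folds, and Appendix B proves the results of Section 3. The complete proof of the CLT consists of B.1 and B.2.

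## 2 Setting and Notation

I work in the framework of Fava (2026). The data $\mathcal D=(W_1,\dots,W_n)$ are i.i.d. with law $P$, and $n\ge4$ is even. The indices are divided into fixed folds $\mathsf s_1,\mathsf s_2$ of size $n/2$, labeled so that $1,2\in\mathsf s_1$. A measurable algorithm $\mathcal A$, which ignores the order of its inputs, produces the model $\hat\eta_k=\mathcal A((W_j)_{j\in\mathsf s_k})$ from fold $k$.

Each model $\eta$ has a real score $f_\eta$. As in the original theorem, scores are standardized: writing $Pf=\int f\,\mathrm dP$,

$$
Pf_\eta=0,\qquad Pf_\eta^2=1\qquad\text{for every }\eta .
$$

General scores of finite positive variance are covered by centering and scaling each $f_\eta$. The fold estimators and the cross-fitting estimator are

$$
\hat\theta_k=\frac2n\sum_{j\notin\mathsf s_k}f_{\hat\eta_k}(W_j),\qquad \hat\theta=\frac{\hat\theta_1+\hat\theta_2}{2},
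$$

and the statistic of interest is

$$
T_n=\frac{\sqrt n\,\hat\theta}{\sqrt{1+\rho_n}},\qquad \rho_n=\operatorname{Corr}(\hat\theta_1,\hat\theta_2).
$$

Let $W,W_1',\dots,W_n'$ be further independent draws from $P$. Write $\mathcal D_{-j}$ for the data without $W_j$, and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal D_{-j}]$. The $L^p$ norm is $\|\cdot\|_p$. To each $p\in(2,\infty]$ I associate the exponent

$$
a=2(1-1/p)\in(1,2],
$$

with $a=2$ when $p=\infty$. Since $1/p+a/2=1$, Hölder's inequality reads

$$
\mathbb E\big[|X|\,|Y|^a\big]\le\|X\|_p\,\mathbb E[Y^2]^{a/2}. \tag{1}
$$

## 3 The Two-Fold CLT via Replacement

I first state the assumptions and the CLT. I then give the lemma from which the CLT follows, and a rate of convergence that follows from the same lemma.

Let $\hat\eta_1'$ be the model trained on $\mathsf s_1$ with $W_1'$ in place of $W_1$. The stability coefficient and the local covariance coefficients are

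$$
\gamma_n=\mathbb E\big[\{f_{\hat\eta_1}(W)-f_{\hat\eta_1'}(W)\}^2\big],\qquad
r_j=\frac{n^2}{4}\operatorname{Cov}\big(\hat\theta_1,\hat\theta_2\mid\mathcal D_{-j}\big).
$$

The following is Assumption 1 of Fava (2026).

**Assumption 1.** There are constants $\bar c<\infty$, $\underline c>0$, and $p\in(2,\infty]$ such that (i) and (ii) hold for all large $n$, and (iii) and (iv) hold as $n\to\infty$:

- (i) (Moments). $\|f_{\hat\eta_1}(W)\|_p\le\bar c$;
- (ii) (Non-degeneracy). $1+\rho_n\ge\underline c$;
- (iii) (Mean-square stability). $n^{1/a}\gamma_n\to0$, where $a=2(1-1/p)$;
- (iv) (Locality). $\operatorname{Cov}(r_1,r_2)\to0$.

**Theorem 1** (Cross-Fitting CLT; Fava, 2026, Theorem 1). *Under Assumption 1, $T_n\rightsquigarrow\mathcal N(0,1)$.*

The proof gives a finite-sample bound, so $P$, the algorithm, and the scores may all vary with $n$. It rests on the next lemma, in which folds play no role.

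**Lemma 1** (Replacement Expansion). *Let $f_1,\dots,f_n$ be real square-integrable functions of $\mathcal D$ with $\mathbb E_j[f_j]=0$. Define*

$$
S=\frac1{\sqrt n}\sum_{j=1}^nf_j,\qquad \kappa_j=\sqrt n\,\mathbb E_j[f_jS],\qquad \bar\kappa=\frac1n\sum_{j=1}^n\kappa_j,
$$

*and $V=\mathbb E[S^2]$, so that $\mathbb E[\bar\kappa]=V$. Let $S^{(j)}$ be $S$ recomputed with $W_j'$ in place of $W_j$, and let $\Delta_j=S-S^{(j)}$.*

*(a) For every continuously differentiable $g:\mathbb R\to\mathbb C$ with bounded derivative,*

$$
\mathbb E[Sg(S)]-\mathbb E[\bar\kappa\,g'(S)]
=\frac1{\sqrt n}\sum_{j=1}^n\mathbb E\Big[f_j\big\{g(S)-g(S^{(j)})-\Delta_j\,g'(S^{(j)})\big\}\Big]. \tag{2}
$$

*(b) If $p\in(2,\infty]$, and $\|f_j\|_p\le\bar c$ and $\mathbb E[\Delta_j^2]\le d$ for all $j$, then for every real $t$,*

$$
\Big|\mathbb E[e^{\mathrm itS}]-e^{-Vt^2/2}\Big|\le\frac{t^2}{2}\,\mathbb E|\bar\kappa-V|+\bar c\,|t|^{1+a}\big(n^{1/a}d\big)^{a/2}. \tag{3}
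$$

For two-fold cross-fitting, $\kappa_j=1+r_j$, and one may take $d=4/n+\gamma_n$. Locality and stability then make the right side of (3) vanish. A different choice of $g$ in (2) gives a rate in the Wasserstein distance $d_W(X,Y)=\sup_h|\mathbb E[h(X)]-\mathbb E[h(Y)]|$, where $h$ ranges over the $1$-Lipschitz functions.

**Theorem 2** (Wasserstein Rate; Fava, 2026, Theorem 2). *If Assumption 1 holds with $p\ge3$, and moreover $n^{2/a}\gamma_n=O(1)$ and $n\operatorname{Cov}(r_1,r_2)=O(1)$, then $d_W(T_n,\mathcal N(0,1))=O(n^{-1/2})$.*

**Remark 1** (Comparison with the original proof). I keep from Fava (2026) the use of the average of $1+r_j$ as a variance proxy, the bound on its variance through exchangeability, and the Hölder exponents. Three parts of his argument are no longer needed.

1. *The shift remainder.* The second error term in his Theorem B.1, which needs a further truncation argument in the case of $K_n$ folds, is absent from (2).
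2. *The conditional variance calculations.* His increment is $T_n-\mathbb E_j[T_n]$, which is tied to $\gamma_n$ through his Lemma B.1 and an exact second-moment formula. Here the increment is a replace-one difference, which is what $\gamma_n$ measures by definition.
3. *Stein's equation.* Theorem 1 uses neither its solution nor the regularity bounds for that solution.

The original proof also gives $d_W(T_n,\mathcal N(0,1))\to0$ under Assumption 1. This is equivalent to Theorem 1, because $\mathbb E[T_n^2]=1$ makes $T_n$ uniformly integrable.

## 4 Conclusion

I reproved the locality CLT for cross-fitting, with unchanged hypotheses, from one Taylor expansion. Given the other observations, the redrawn estimator is independent of the observation that was removed and has the same law as the original estimator. The first property eliminates the constant term of the expansion, and the second identifies the linear term exactly. Neither depends on the number of folds.

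## Appendix A: Extension to Many Folds

Lemma 1 also gives the general version of the CLT, which includes leave-one-out cross-fitting.

Let $K=K_n\ge2$ divide $n$, and split the indices into folds $\mathsf s_1,\dots,\mathsf s_K$ of size $m=n/K$, with $1\in\mathsf s_1$. Let $\hat\eta_{-k}$ be trained on the data outside $\mathsf s_k$. The scores need no longer be standardized. Instead, assume $\sigma_n^2=\mathbb E[P(f_{\hat\eta_{-1}}-Pf_{\hat\eta_{-1}})^2]\in(0,\infty)$, and put $\tilde f_\eta=(f_\eta-Pf_\eta)/\sigma_n$. For $j\in\mathsf s_k$, define

$$
f_j=\tilde f_{\hat\eta_{-k}}(W_j),\qquad
r_j=\frac1{K-1}\operatorname{Cov}\Big(f_j,\sum_{l\notin\mathsf s_k}f_l\;\Big|\;\mathcal D_{-j}\Big).
$$

Then $S=n^{-1/2}\sum_jf_j$ is the cross-fitting estimation error multiplied by $\sqrt n/\sigma_n$. Its variance is $V_n=1+(K-1)\rho_n$, where $\rho_n$ is the correlation between the sums of the $f_j$ over two different folds. Finally, let

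$$
\bar v_n=\frac1K\sum_{k=1}^KP\tilde f_{\hat\eta_{-k}}^2,\qquad
\bar r_n=\frac1n\sum_{j=1}^nr_j,\qquad
\gamma_n=\mathbb E\big[\{\tilde f_{\hat\eta_{-2}}(W)-\tilde f_{\hat\eta_{-2}'}(W)\}^2\big],
$$

where $\hat\eta_{-2}'$ is trained with $W_1'$ in place of $W_1$.

**Theorem A.1** ($K_n$-Fold CLT; Fava, 2026, Theorem A.1). *Fix $p\in(2,\infty]$. Assume that $\|f_1\|_p\le\bar c<\infty$ and $V_n\ge\underline c>0$ for large $n$, and that*

$$
\frac{\operatorname{Var}(\bar v_n)}{V_n^2}\to0,\qquad
n^{1/a}(K-1)\gamma_n\to0,\qquad
\frac{(K-1)^2\operatorname{Var}(\bar r_n)}{V_n^2}\to0 .
$$

*Then $S/\sqrt{V_n}\rightsquigarrow\mathcal N(0,1)$.*

*Proof.* The $f_j$ are identically distributed by symmetry. For $j\in\mathsf s_k$, the model $\hat\eta_{-k}$ and the other scores of fold $k$ are functions of $\mathcal D_{-j}$. Hence $\mathbb E_j[f_j]=0$ and $\kappa_j=P\tilde f_{\hat\eta_{-k}}^2+(K-1)r_j$. Thus $\bar\kappa=\bar v_n+(K-1)\bar r_n$. Since $\mathbb E[\bar\kappa]=V_n$, the first and third limits give $\mathbb E|\bar\kappa-V_n|/V_n\to0$.

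Redrawing $W_j$ changes the $j$-th term of $S$ by a variable of $L^2$ norm $\sqrt{2/n}$. It changes the contribution of each other fold by a sum of $m$ terms, which are independent and centered given that fold's original and refitted models. Each such sum has $L^2$ norm $\sqrt{m\gamma_n/n}=\sqrt{\gamma_n/K}$. Therefore

$$
\mathbb E[\Delta_j^2]\le\Big(\sqrt{2/n}+(K-1)\sqrt{\gamma_n/K}\Big)^2\le\frac4n+2(K-1)\gamma_n=:d .
$$

Since $a>1$, the second limit gives $n^{1/a}d\to0$. Apply (3) at $t/\sqrt{V_n}$ and use Lévy's continuity theorem. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 1

**Step 1. The identity.** All expectations below exist, because $f_j$ and $S$ are square-integrable and $g'$ is bounded. Given $\mathcal D_{-j}$, the variable $S^{(j)}$ is independent of $(f_j,S)$ and has the same law as $S$. Since $\mathbb E_j[f_j]=0$, it follows that $\mathbb E_j[f_j\,g(S^{(j)})]=0$ and $\mathbb E_j[f_jS^{(j)}g'(S^{(j)})]=0$, and hence

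$$
\mathbb E_j\big[f_j\Delta_j\,g'(S^{(j)})\big]=\mathbb E_j[f_jS]\;\mathbb E_j[g'(S^{(j)})]=\frac{1}{\sqrt n}\,\mathbb E_j[\kappa_j\,g'(S)]. \tag{B.1}
$$

The $j$-th expectation on the right of (2) is therefore $\mathbb E[f_jg(S)]-n^{-1/2}\mathbb E[\kappa_jg'(S)]$. Summing over $j$ proves (a).

**Step 2. The characteristic function.** Let $\psi(t)=\mathbb E[e^{\mathrm itS}]$, so that $\psi'(t)=\mathrm i\,\mathbb E[Se^{\mathrm itS}]$. Take $g(x)=e^{\mathrm itx}$ in (2). For real $y$,

$$
|e^{\mathrm iy}-1-\mathrm iy|\le2\min\{|y|,y^2\}\le2|y|^a,
$$

so the expression in braces has modulus at most $2|t\Delta_j|^a$. By (1),

$$
\big|\psi'(t)+t\,\mathbb E[\bar\kappa\,e^{\mathrm itS}]\big|\le2\bar c\,|t|^a\sqrt n\,d^{a/2}.
$$

Replacing $\bar\kappa$ by $V$ gives

$$
|\psi'(t)+Vt\,\psi(t)|\le|t|\,\mathbb E|\bar\kappa-V|+2\bar c\,|t|^a\big(n^{1/a}d\big)^{a/2}. \tag{B.2}
$$

Differentiating $e^{Vs^2/2}\psi(s)$ and using $\psi(0)=1$ shows that

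$$
\psi(t)-e^{-Vt^2/2}=\int_0^te^{-V(t^2-s^2)/2}\,\{\psi'(s)+Vs\,\psi(s)\}\,\mathrm ds .
$$

The exponential factor is at most one. Integrating (B.2), with $2/(1+a)\le1$, proves (b). ∎

### B.2 Proof of Theorem 1

For $j\in\mathsf s_k$, put $f_j=f_{\hat\eta_{3-k}}(W_j)$. The model $\hat\eta_{3-k}$ does not use $W_j$, so $\mathbb E_j[f_j]=0$, $\mathbb E_j[f_j^2]=1$, and $\|f_j\|_p\le\bar c$ for large $n$. Thus Lemma 1 applies, with $S=\sqrt n\,\hat\theta$.

Given its training fold, $\hat\theta_k$ is an average of $n/2$ independent standardized terms, so it has mean zero and variance $2/n$. Hence $V=1+\rho_n$ and $T_n=S/\sqrt V$. Permuting the data within a fold, or exchanging the two folds, preserves both $S$ and the law of the data. It is therefore enough to compute with $j=1$.

**Step 1. Stability.** Redrawing $W_1$ changes one test point and one model, so $\Delta_1=A+B$ with

$$
A=\frac{f_{\hat\eta_2}(W_1)-f_{\hat\eta_2}(W_1')}{\sqrt n},\qquad
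B=\frac1{\sqrt n}\sum_{l\in\mathsf s_2}\{f_{\hat\eta_1}(W_l)-f_{\hat\eta_1'}(W_l)\}. \tag{B.3}
$$

Conditioning on $\hat\eta_2$ gives $\mathbb E[A^2]=2/n$. The summands of $B$ are independent and centered given $(\hat\eta_1,\hat\eta_1')$, so $\mathbb E[B^2]=\gamma_n/2$. Consequently,

$$
\mathbb E[\Delta_1^2]\le d:=4/n+\gamma_n .
$$

Assumption 1(iii) and $a>1$ give $n^{1/a}d\to0$.

**Step 2. Locality.** By definition, $r_1$ is the covariance of $\sum_{l\in\mathsf s_1}f_l$ and $\sum_{l\in\mathsf s_2}f_l$ given $\mathcal D_{-1}$. In the first sum, every term except $f_1$ is a function of $\mathcal D_{-1}$. Hence

$$
\kappa_1=\mathbb E_1[f_1^2]+\mathbb E_1\Big[f_1\sum_{l\in\mathsf s_2}f_l\Big]=1+r_1 .
$$

Also, (B.1) with $g(x)=x$ says that $\kappa_1=\sqrt n\,\mathbb E_1[f_1\Delta_1]$. Conditional Cauchy–Schwarz gives $\kappa_1^2\le n\,\mathbb E_1[\Delta_1^2]$, so $\operatorname{Var}(r_1)\le\mathbb E[\kappa_1^2]\le nd$.

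Now $\bar\kappa$ is the average of two identically distributed fold means, and the $r_j$ are exchangeable within a fold. Therefore

$$
\big(\mathbb E|\bar\kappa-V|\big)^2\le\operatorname{Var}(\bar\kappa)\le\operatorname{Var}\Big(\frac2n\sum_{j\in\mathsf s_1}r_j\Big)\le2d+|\operatorname{Cov}(r_1,r_2)|. \tag{B.4}
$$

This tends to zero by Step 1 and Assumption 1(iv).

**Step 3. Conclusion.** Fix $t$ and apply (3) at $t/\sqrt V$, which stays bounded by Assumption 1(ii). Both terms vanish by Steps 1 and 2, so $\mathbb E[e^{\mathrm itT_n}]\to e^{-t^2/2}$. Lévy's continuity theorem completes the proof. ∎

### B.3 Proof of Theorem 2

Keep the notation of B.2. For the rate, I use the standard bounds for Stein's equation (Chen, Goldstein, and Shao, 2011, Lemma 2.4). If $h$ is $1$-Lipschitz and $Z\sim\mathcal N(0,1)$, there is a function $\varphi$ such that

$$
\varphi'(x)-x\varphi(x)=h(x)-\mathbb E[h(Z)],\qquad|\varphi'|\le1,\qquad\varphi'\text{ is }2\text{-Lipschitz}.
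$$

Take $g(x)=V^{-1/2}\varphi(x/\sqrt V)$ in (2). The left side becomes $\mathbb E[T_n\varphi(T_n)]-\mathbb E[(\bar\kappa/V)\varphi'(T_n)]$. The expression in braces has modulus at most $C\min\{|\Delta_j|,\Delta_j^2\}$, with $C$ depending only on $\underline c$. Hence

$$
d_W(T_n,\mathcal N(0,1))\le\frac{\mathbb E|\bar\kappa-V|}{\underline c}+C\sqrt n\,\mathbb E\big[|f_1|\min\{|\Delta_1|,\Delta_1^2\}\big].
$$

Since $\gamma_n=O(n^{-2/a})$ and $a\le2$, we have $d=O(1/n)$. The first term is thus $O(n^{-1/2})$ by (B.4).

For the second term, I follow Fava (2026) in treating the two parts of the increment (B.3) separately. If $|B|\le|A|$, then $\Delta_1^2\le4A^2$. Otherwise, $\min\{|\Delta_1|,\Delta_1^2\}\le|\Delta_1|^a\le4|B|^a$. Because $p\ge3$, we have $\|f_1\|_3\le\bar c$ and $\|A\|_3\le2\bar c/\sqrt n$. Hölder's inequality now gives

$$
\mathbb E\big[|f_1|\min\{|\Delta_1|,\Delta_1^2\}\big]
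\le4\|f_1\|_3\|A\|_3^2+4\|f_1\|_p\,\mathbb E[B^2]^{a/2}
\le\frac{16\bar c^3}{n}+4\bar c\,\gamma_n^{a/2}=O(1/n).
$$

The second term is therefore also $O(n^{-1/2})$. ∎
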